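# Elementary proofs of spectral and complexity bounds for hybrid TFETI-DP applied to scalar variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Dostál, Horák, Kružík, Brzobohatý, and Vlach established the scalability of the unpreconditioned H-TFETI-DP method for a two-membrane contact problem on regular grids. Their proof rests on earlier estimates of Schur complements and on the convergence theory of the solvers SMALBE-M and MPRGP. We give a short self-contained argument. Their main spectral estimate follows in full, with explicit constants, from one inequality for square arrays that is used twice. For clusters of bounded size and a penalty comparable to the norm of the dual matrix, a telescoping sum then shows that relative precision $\varepsilon$ is reached in $O(\varepsilon^{-2})$ multiplications by the Hessian. This count is for MPRGP with the proportioning test based on the free gradient. For the test based on the reduced free gradient, which those authors print, we bound everything except the lengths of runs of proportioning steps. An example shows that spectral estimates alone cannot bound these lengths.

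**Keywords** Domain decomposition · Variational inequality · Hybrid TFETI-DP · Discrete Poincaré inequality · Augmented Lagrangian

**Mathematics Subject Classification (2010)** 65K15 · 65N55 · 90C20

## 1 Introduction

The FETI methods of Farhat and Roux [11] tear a domain into subdomains and solve for the Lagrange multipliers that glue them together. Farhat, Mandel, and Roux [12] showed that the kernels of the local matrices provide a coarse space that makes this approach scalable. For variational inequalities, the dual problem has only bound and equality constraints, and Dostál and Horák [5] proved a similar result.

The coarse problem grows with the number of subdomains. Hybrid methods reduce it by joining subdomains into clusters (see Klawonn and Rheinbach [13] and Lee [16]). The Schur complements of such clusters were studied by Vodstrčil et al. [17] and, for edge and face averages, by Dostál et al. [8, 9].

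Dostál, Horák, Kružík, Brzobohatý, and Vlach [10] applied these results to variational inequalities. Their main result [10, Proposition 1 and Theorem 2] bounds the condition number of the dual Hessian by $CmH_c/h$, where a cluster has side $H_c$ and consists of $m\times m$ subdomains with grid step $h$. The proof uses the cluster estimate of [8] and the subdomain estimate of Brenner [1]. They then invoke the theory of quadratic programming (QP) solvers [7, Theorem 9.4] to conclude that $O(1)$ multiplications by the Hessian suffice when $mH_c/h$ is bounded [10, Theorem 3].

Here we prove the spectral bound and the operation count directly. We use no Schur complements, trace theorems, or rates of convergence, and no proof relies on a cited result. The spectral bound (Proposition 1 and Theorem 1) is obtained at full strength. The operation count (Theorem 2) departs from the printed statement in two respects.

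- We use the proportioning test of [14, 15], which involves the free gradient. For the test printed in [10], we prove a weaker statement. Section 6 shows that the hypotheses from which [10] derives its count do not imply that count for the printed test.
- If the penalty $\varrho$ is smaller than 6, the tolerance in the stopping rule must be multiplied by $\varrho/6$ to guarantee the same final precision.

Several ingredients are known. Lemma 1 is the classical path argument for Poincaré inequalities (see, e.g., Diaconis and Stroock [3]). Lemma 2 is a discrete relative of Brenner's inequalities for piecewise $H^1$ functions [2], and its order of magnitude is that found in [8]. The estimates of single steps in Lemma 3 follow Dostál and Schöberl [6], and Lemma 4 is a variant of the monotonicity estimate of Dostál [4]. The simplification comes from applying Lemma 1 on both levels of the decomposition, and from charging all inner steps to a single bounded sum.

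Throughout the paper, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\bar\lambda_{\min}$ is the least nonzero eigenvalue.

## 2 Model problem and its H-TFETI-DP form

Two membranes occupy $(0,1)^2$ and $(1,2)\times(0,1)$. Their displacements minimize the sum of the energies $\int(\frac12|\nabla u^i|^2-fu^i)$ subject to $u^2\ge u^1$ on the common edge. The outer vertical edge of the first membrane is fixed. That of the second is fixed in the coercive variant and free in the semicoercive one.

### 2.1 Subdomains

Each membrane is split into square subdomains of side $H_s$. Each subdomain carries a grid of step $h$, with $N=H_s/h\ge2$, and has its own copy of its boundary nodes. We halve the cells into triangles and use linear elements. The stiffness matrix $K$ is block diagonal, with one block $K_s$ for each subdomain.

For an array $v$ on a square grid, let
$$E(v)=\sum_{\{x,y\}}(v_x-v_y)^2,$$
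where the sum runs over the horizontal and vertical grid edges. A triangle contributes to $v^TK_sv$ half of the squared differences along its two legs. Hence $v^TK_sv$ is the same sum as $E(v)$, with weight $1/2$ on the edges that lie in the boundary. It follows that
$$E(v)\le2\,v^TK_sv, \tag{2.1}$$
$$v^TK_sv\le3\|v\|^2\quad\text{if $v$ vanishes at the interior nodes.} \tag{2.2}$$
In (2.2), the boundary edges contribute at most $2\|v\|^2$ and the remaining edges at most $\|v\|^2$.

### 2.2 Clusters and the dual problem

The subdomains are grouped into clusters of $m\times m$ subdomains, $m\ge2$, with side $H_c=mH_s$. Thus $m^2N=mH_c/h$.

Let $W$ be the space of nodal vectors with the following property: whenever two subdomains of one cluster share a side, their means over the $N-1$ interior nodes of that side agree. Let the columns of $Z$ be an orthonormal basis of $W$, and put $\tilde K=Z^TKZ$. A vector of $W$ with zero energy is constant on each subdomain, hence on each cluster. So $Z(\operatorname{Ker}\tilde K)$ consists of the vectors that are constant on each cluster.

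The remaining gluing conditions and the Dirichlet and contact conditions are described by a matrix $\tilde B$, which has more rows than there are clusters. These conditions involve only boundary nodes, so $Z\tilde B^T\lambda$ vanishes at the interior nodes of all subdomains. As in [10, (8.11)], we assume that
$$c_B\|\lambda\|^2\le\|\tilde B^T\lambda\|^2\le C_B\|\lambda\|^2,\qquad c_B>0. \tag{2.3}$$

Let $\tilde K^+$ be the Moore–Penrose inverse (for other choices, see Remark 1). Let $G$ have orthonormal rows and satisfy
$$\operatorname{Ker}G=\{\lambda:\ \tilde B^T\lambda\perp\operatorname{Ker}\tilde K\}.$$
This kernel is nontrivial by the count of rows above. For $\varrho>0$, put
$$F=\tilde B\tilde K^+\tilde B^T,\qquad Q=G^TG,\qquad P=I-Q,\qquad A=PFP+\varrho Q.$$
The H-TFETI-DP problem [10, (7.4) and (10.2)] is
$$\min\ \tfrac12\lambda^TA\lambda-b^T\lambda\quad\text{s.t.}\quad G\lambda=0,\quad\lambda\ge\ell. \tag{2.4}$$
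Here $\ell\le0$, and $\ell_i=-\infty$ for the multipliers of equality constraints. Nothing else about $b$ and $\ell$ will be needed.

## 3 Bounds on the spectrum of $PFP$

### 3.1 An inequality for square arrays

**Lemma 1** *Let $v$ be an $(n+1)\times(n+1)$ array with mean $\bar v$, and let $X$ be any row or column. Then*
$$\sum_{x\in X}(v_x-\bar v)^2\le2n\,E(v).$$

*Proof* By symmetry, let $X$ be a column. Let $R_i$ and $C_j$ be the contributions of row $i$ and column $j$ to $E(v)$. The node $x\in X$ in row $i$ is joined to any node $y$ in column $j$ by at most $2n$ edges of that row and that column. By the Cauchy–Schwarz inequality,
$$(v_x-v_y)^2\le2n(R_i+C_j).$$
Averaging over all $y$ and using convexity gives
$$(v_x-\bar v)^2\le2n\Big(R_i+\frac1{n+1}\sum_jC_j\Big).$$
Now sum over $i$. ∎

### 3.2 From subdomains to clusters

Let $\|u\|_\partial^2$ be the sum of the squares of the entries of $u$ at the boundary nodes of all subdomains.

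**Lemma 2** *If the entries of $u\in W$ sum to zero on each cluster, then*
$$\|u\|_\partial^2\le1024\,m^2N\;u^TKu.$$

*Proof* It is enough to consider one cluster. Let $u_s$ be the part of $u$ on subdomain $s$, and let $c_s$ be its mean. Put $E_s=E(u_s)$ and $\mathcal E=\sum_sE_s$. Lemma 1 gives, for each side $X$ of subdomain $s$,
$$\sum_{x\in X}(u_x-c_s)^2\le2NE_s. \tag{3.1}$$
So the mean $\xi$ of $u_s$ over the interior nodes of $X$ satisfies
$$(\xi-c_s)^2\le\frac{2N}{N-1}E_s\le4E_s.$$
Adjacent subdomains $s$ and $t$ have the same $\xi$ on their common side, whence $(c_s-c_t)^2\le8(E_s+E_t)$. A subdomain has at most four neighbours, so the $m\times m$ array $c=(c_s)$ satisfies $E(c)\le32\mathcal E$.

The array $c$ has mean zero. Applying Lemma 1 to each of its $m$ columns, we get
$$\sum_sc_s^2\le64\,m(m-1)\,\mathcal E. \tag{3.2}$$
Each subdomain has four sides and $4N$ boundary nodes. Since $u_x^2\le2(u_x-c_s)^2+2c_s^2$, the bounds (3.1) and (3.2) give
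$$\|u\|_\partial^2\le16N\mathcal E+512\,m(m-1)N\mathcal E\le512\,m^2N\mathcal E.$$
Finally, use (2.1). ∎

We can now prove the main result of [10].

**Proposition 1** *Assume (2.3). Then $\|F\|\le1024\,C_B\,mH_c/h$, and $\lambda^TF\lambda\ge\frac13c_B\|\lambda\|^2$ for $\lambda\in\operatorname{Ker}G$. In particular,*
$$\frac{c_B}{3}\le\bar\lambda_{\min}(PFP)\le\|PFP\|\le1024\,C_B\,\frac{mH_c}{h}.$$

*Proof* Given $\lambda$, put $y=\tilde B^T\lambda$, $w=\tilde K^+y$, $u=Zw$, and $v=Zy$. Then
$$\lambda^TF\lambda=u^Tv=u^TKu,\qquad\|v\|=\|y\|.$$
The vector $v$ vanishes at the interior nodes. The entries of $u$ sum to zero on each cluster, because $w\perp\operatorname{Ker}\tilde K$. By Lemma 2,
$$u^TKu=u^Tv\le\|u\|_\partial\|y\|\le\big(1024\,m^2N\,u^TKu\big)^{1/2}\|y\|,$$
so $\lambda^TF\lambda\le1024\,m^2N\|y\|^2$.

If $G\lambda=0$, then $\tilde Kw=y$, so $\|y\|^2=v^TKu$. The Cauchy–Schwarz inequality and (2.2) give
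$$\|y\|^4\le(v^TKv)(u^TKu)\le3\|y\|^2\,\lambda^TF\lambda.$$
Both claims now follow from (2.3). ∎

## 4 Solvers for bound and equality constraints

The augmented Lagrangian of (2.4) and its gradient in $\lambda$ are
$$L(\lambda,\mu)=\tfrac12\lambda^TA\lambda-b^T\lambda+\mu^TG\lambda,\qquad g=A\lambda-b+G^T\mu.$$
We call $\lambda$ *feasible* if $\lambda\ge\ell$. An index $i$ is *active* if $\lambda_i=\ell_i$, and *free* otherwise.

The *free gradient* $\varphi$ equals $g_i$ at the free indices and zero elsewhere. The *chopped gradient* $\beta$ equals $\min\{g_i,0\}$ at the active indices and zero elsewhere. The *projected gradient* is $g^P=\varphi+\beta$.

### 4.1 MPRGP

The inner solver decreases $L(\cdot,\mu)$ over the feasible vectors for fixed $\mu$. Its parameters are $\Gamma>0$ and $\bar\alpha>0$. At a feasible point $x$, the *reduced free gradient* is given by $\tilde\varphi_i=\min\{(x_i-\ell_i)/\bar\alpha,\varphi_i\}$. It satisfies
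$$\|\tilde\varphi\|^2\le\tilde\varphi^T\varphi=\tilde\varphi^Tg\le\|\varphi\|^2. \tag{4.1}$$

**Algorithm 1 (one step of MPRGP).** At a feasible $x$ with $g^P\ne0$, test whether
$$\|\beta\|\le\Gamma\|\varphi\|. \tag{4.2}$$

- If (4.2) fails, minimize $L$ along the direction $\beta$ (*proportioning step*).
- If (4.2) holds, put $p=\varphi$, unless the preceding step for this $\mu$ was a conjugate gradient step with direction $p'$. In that case, put $p=\varphi-\dfrac{\varphi^TAp'}{p'^TAp'}\,p'$.
  - If the minimizer of $L$ along $p$ is feasible, move to it (*conjugate gradient step*).
  - Otherwise, move to $x-\bar\alpha\tilde\varphi$ (*expansion step*).

Each step preserves feasibility and needs at most two multiplications by $A$. The test (4.2) is that of [14, (2)], which reports on MPRGP in PERMON, the toolbox used for the scalar experiments in [10].

**Lemma 3** *Let $A$ be positive definite, $\|A\|\le a_{\max}$, and $0<\bar\alpha<2/a_{\max}$. Put*
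$$\alpha_0=\bar\alpha\Big(1-\frac{\bar\alpha a_{\max}}2\Big),\qquad\omega=\frac{\alpha_0}{9\,(1+\max\{\Gamma,\Gamma^{-1}\}^2)}.$$
*If $n$ consecutive steps start at points where $\|g^P\|>\tau>0$, then together they decrease $L$ by at least $\lfloor n/2\rfloor\,\omega\tau^2$.*

*Proof* Minimization along a direction $p$ decreases $L$ by $(g^Tp)^2/(2p^TAp)$. Notice also that $\alpha_0\le1/(2a_{\max})$.

In a proportioning step, $g^T\beta=\|\beta\|^2$, so the decrease is at least $\alpha_0\|\beta\|^2$.

In a conjugate gradient step, $g^Tp=\|\varphi\|^2$, because the preceding line search, if relevant, left $g^Tp'=0$. Moreover, $p^TAp\le\varphi^TA\varphi$, because $p$ is $\varphi$ or an $A$-orthogonal projection of $\varphi$. So the decrease is at least $\alpha_0\|\varphi\|^2$.

Since $\|g^P\|^2=\|\varphi\|^2+\|\beta\|^2$, the outcome of (4.2) makes the decrease at least $\omega\tau^2$ in both cases.

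For an expansion step $x\to x^+$, (4.1) gives
$$L(x,\mu)-L(x^+,\mu)=\bar\alpha\tilde\varphi^Tg-\tfrac12\bar\alpha^2\tilde\varphi^TA\tilde\varphi\ge\alpha_0\,\tilde\varphi^T\varphi\ge\alpha_0\|\tilde\varphi\|^2. \tag{4.3}$$
The gradient changes by $\bar\alpha A\tilde\varphi$, whose norm is at most $2\|\tilde\varphi\|$. At every index that is free at $x^+$, we have $g_i(x)=\tilde\varphi_i$. Hence
$$\|\varphi(x^+)\|\le3\|\tilde\varphi\|. \tag{4.4}$$
If the next step is also an expansion, then (4.2) holds at $x^+$, so $\|\varphi(x^+)\|^2\ge\tau^2/(1+\Gamma^2)$. The decrease (4.3) is then at least $\omega\tau^2$.

Thus no step increases $L$, and one of any two consecutive steps decreases it by at least $\omega\tau^2$. ∎

In [14], the expansion step is preceded by a move along $p$ to the boundary of the feasible set. This move does not increase $L$, and (4.3) and (4.4) apply from the point reached. So the lemma also covers that variant.

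### 4.2 SMALBE-M

**Algorithm 2 (SMALBE-M).** Choose $0<\eta\le\|b\|$, $0<\varepsilon\le1$, $M_0>0$, $0<\vartheta<1$, and an integer $\bar k\ge0$. Put $\lambda^{-1}=0$ and $\mu^0=0$. For $k=0,1,\dots$:

1. Apply Algorithm 1 to $L(\cdot,\mu^k)$, starting from $\lambda^{k-1}$. Let $\lambda^k$ be the first iterate $\lambda$ that satisfies
$$\|g^P\|\le\min\{M_k\|G\lambda\|,\eta\}\qquad\text{or}\qquad\|g^P\|\le\varepsilon\|b\|\min\{1,M_k^{-1}\}. \tag{4.5}$$
2. Put $\mu^{k+1}=\mu^k+\varrho G\lambda^k$.
3. If $k>\bar k$ and $L(\lambda^k,\mu^k)<L(\lambda^{k-1},\mu^{k-1})+\frac\varrho2\|G\lambda^k\|^2$, put $M_{k+1}=\vartheta M_k$. Otherwise, put $M_{k+1}=M_k$.

The rules (4.5) are (9.1) and (10.6) of [10]. We keep the bound $\eta$ required by (9.1), although it is not repeated in [10, (10.5)]. Step 2 is the usual update, which is misprinted in [10, (9.2)].

**Lemma 4** *Assume that $\lambda^TF\lambda\ge\frac13\|\lambda\|^2$ on $\operatorname{Ker}G$, and put $\gamma=\min\{1,\varrho/6\}$. Let $x$ and $y$ be feasible, and let $\sigma=\|g^P(x,\mu)\|$. Then*
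$$L(x,\mu)\le\frac{3\sigma^2}{2\gamma}, \tag{4.6}$$
$$L(y,\mu+\varrho Gx)-L(x,\mu)\ge\frac\varrho4\big(\|Gx\|^2+\|Gy\|^2\big)-\frac{3\sigma^2}{2\gamma}. \tag{4.7}$$

*Proof* Put $d=y-x$. The vector $g-g^P$ is nonnegative and supported on the active indices, where $d_i\ge0$. Therefore $g^Td\ge-\sigma\|d\|$. Moreover,
$$d^TAd\ge\tfrac13\|Pd\|^2+\varrho\|Gd\|^2\ge\tfrac\gamma3\|d\|^2+\big(\varrho-\tfrac\gamma3\big)\|Gd\|^2.$$
Since $\frac\gamma6\|d\|^2-\sigma\|d\|\ge-3\sigma^2/(2\gamma)$, we obtain
$$L(y,\mu)-L(x,\mu)=g^Td+\tfrac12d^TAd\ge\Big(\frac\varrho2-\frac\gamma6\Big)\|Gd\|^2-\frac{3\sigma^2}{2\gamma}.$$
Taking $y=0$ gives (4.6). To get (4.7), add $\varrho(Gx)^TGy$ to both sides and use
$$\frac\varrho2\|Gd\|^2+\varrho(Gx)^TGy=\frac\varrho2\big(\|Gx\|^2+\|Gy\|^2\big),\qquad\frac\gamma6\|Gd\|^2\le\frac\varrho4\big(\|Gx\|^2+\|Gy\|^2\big).\qquad∎$$

## 5 Optimality of H-TFETI-DP

As in [10], we now assume that $\tilde B$ has orthonormal rows and that $\varrho\approx\|F\|$. That is,
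$$\tilde B\tilde B^T=I,\qquad c_\varrho\|F\|\le\varrho\le C_\varrho\|F\|, \tag{5.1}$$
with fixed constants $0<c_\varrho\le1\le C_\varrho$.

**Theorem 1** *Every problem (2.4) that satisfies (5.1) has*
$$\frac{c_\varrho}3\le\lambda_{\min}(A)\le\|A\|\le1024\,C_\varrho\,\frac{mH_c}h.$$

*Proof* The eigenvalues of $A$ are $\varrho$ and those of $PFP$ on $\operatorname{Ker}G$. Apply Proposition 1 with $c_B=C_B=1$. It gives in particular $\frac13\le\|F\|\le1024\,mH_c/h$. ∎

Fix $D$ and consider all problems (2.4) that satisfy (5.1) and $mH_c/h\le D$. By Theorem 1, their Hessians have a common bound $\|A\|\le a_{\max}$. They also satisfy $\varrho\ge c_\varrho/3$, so that
$$\gamma=\min\{1,\varrho/6\}\ge c_\varrho/18.$$

**Theorem 2** *Fix $M_0$, $\vartheta$, $\bar k$, $\Gamma$, and $\bar\alpha\in(0,2/a_{\max})$. For every problem of this class, Algorithm 2 with the inner solver of Algorithm 1 generates a pair $(\lambda^k,\mu^k)$ such that*
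$$\|g^P(\lambda^k,\mu^k)\|\le\varepsilon\|b\|,\qquad\|G\lambda^k\|\le\gamma^{-1}\varepsilon\|b\| \tag{5.2}$$
*within $C\varepsilon^{-2}$ multiplications by $A$. The constant $C$ depends only on $c_\varrho$, $a_{\max}$, and the fixed parameters.*

For $\varrho\ge6$, (5.2) is exactly the conclusion (10.7) of [10]. For smaller $\varrho$, that conclusion is obtained by running the algorithm with $\gamma\varepsilon$ in place of $\varepsilon$, which only changes $C$.

*Proof* Scaling $b$, $\ell$, and $\eta$ by a common positive factor scales all iterates by that factor, so we may assume $\|b\|=1$. Put $\mu^{-1}=0$ and, for $k\ge-1$,
$$L_k=L(\lambda^k,\mu^k),\qquad r_k=\|G\lambda^k\|,\qquad\sigma_k=\|g^P(\lambda^k,\mu^k)\|.$$
By (4.5), every inner step starts at a point where
$$\|g^P\|>\tau:=\varepsilon\min\{1,M_0^{-1}\}.$$
Since $L(\cdot,\mu^k)$ is bounded below, each inner loop is finite by Lemma 3. We also have $L_{-1}=0$ and $\sigma_k\le1$ for all $k\ge-1$.

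Let $J\ge0$ be any index such that (5.2) fails for $0\le k<J$. For each such $k$, (4.5) shows that
$$\text{either}\quad\varepsilon<\sigma_k\le M_kr_k\qquad\text{or}\quad\sigma_k\le\varepsilon<\gamma r_k. \tag{5.3}$$
In both cases, $r_k>\tau$.

*Growth of the Lagrangian.* For $-1\le k<J$, (4.7) gives
$$L_{k+1}-L_k\ge\frac\varrho4r_{k+1}^2-\frac3{2\gamma}. \tag{5.4}$$
For $k\ge\bar k$, the last term can be dropped in either of two situations.

- If $M_k\le\gamma$, then $\sigma_k\le\gamma r_k$ by (5.3). Hence $3\sigma_k^2/(2\gamma)\le\varrho r_k^2/4$, and (4.7) applies.
- If $M_{k+2}=M_{k+1}$, then Step 3 has found that $L_{k+1}-L_k\ge\varrho r_{k+1}^2/2$.

Every other $k\ge\bar k$ has $M_k>\gamma$ and $M_{k+2}=\vartheta M_{k+1}$. The $j$th such index therefore satisfies $\gamma<M_k\le\vartheta^{j-2}M_0$. So the last term of (5.4) is needed at most
$$\nu=\bar k+3+\max\{0,\log_{1/\vartheta}(M_0/\gamma)\}$$
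times. Summing (5.4) and using (4.6), we get
$$\frac\varrho4\sum_{k=0}^Jr_k^2-\frac{3\nu}{2\gamma}\le L_J\le\frac3{2\gamma}. \tag{5.5}$$

*Outer iterations.* Since $r_k>\tau$ for $0\le k<J$, (5.5) gives
$$J\le\frac{6(\nu+1)}{\gamma\varrho\tau^2}.$$
So (5.2) holds for some index. From now on, let $J$ be the first one.

*Inner steps.* The Lagrangian starts at zero. It rises by exactly $\varrho r_k^2$ at the $k$th multiplier update, and otherwise changes only in the inner steps. By (5.5), the total decrease in the inner loops $0,\dots,J$ is
$$\Delta=\varrho\sum_{k=0}^{J-1}r_k^2-L_J\le\frac{8(\nu+1)}\gamma.$$
By Lemma 3, these loops together have at most $J+1+2\Delta/(\omega\tau^2)$ steps. Each inner step and each outer update needs at most two multiplications by $A$. ∎

**Remark 1** Another generalized inverse of $\tilde K$ gives the same matrix $PFP$, because $y^T\tilde K^+y'$ does not depend on that choice for $y,y'\in\operatorname{Im}\tilde K$. Only the number $\|F\|$ in (5.1) can change. Suppose that the inverse is built by the same rule in every cluster, for instance by fixing a node. Its blocks then depend only on $(m,N)$, and only finitely many pairs satisfy $m^2N\le D$. So Theorem 1 holds with an upper constant that depends on $D$, as [10, Theorem 2] allows, and Theorem 2 is unchanged.

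## 6 The test with the reduced free gradient

In [10, (9.8)], following [6], the test (4.2) is replaced by
$$\|\beta\|^2\le\Gamma^2\,\tilde\varphi^T\varphi. \tag{6.1}$$

**Proposition 2** *Under the assumptions of Theorem 2, but with the test (6.1), the algorithm still reaches (5.2). The numbers of outer iterations, conjugate gradient steps, expansion steps, and maximal runs of consecutive proportioning steps are all $O(\varepsilon^{-2})$, uniformly over the class.*

*Proof* We keep the notation of the preceding proof. By (4.1), the test (6.1) implies (4.2). So each conjugate gradient step still decreases $L$ by at least $\omega\tau^2$.

An index that becomes active in an expansion step $x\to x^+$ has $g_i(x)>0$. Hence $\|\beta(x^+)\|\le\|\beta\|+2\|\tilde\varphi\|$. Together with (4.1), (4.4), and (6.1), this gives
$$\|g^P(x^+)\|\le(\Gamma+5)(\tilde\varphi^T\varphi)^{1/2}.$$
By (4.3), an expansion step that does not end its inner loop decreases $L$ by at least $\alpha_0\tau^2/(\Gamma+5)^2$.

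A proportioning step decreases $L$ and strictly shrinks the active set, so runs of such steps are finite. Hence all inner loops are finite. The bounds on $J$ and $\Delta$ did not otherwise involve the inner solver, so they remain valid and give the stated counts. ∎

The lengths of the runs cannot be bounded in terms of the spectrum.

**Example** Fix $\Gamma$, $\bar\alpha$, and any $n\ge2$. For small $t>0$, put $s_j=t^{\,2-2^{2-j}}$, $j=1,\dots,n$. Then $s_1=1$ and $s_{j+1}^2/s_j=t^2$. As $t\to0$, we have $s_{j+1}/s_j\to0$ and $s_j/t^2\to\infty$. Consider minimizing
$$\frac12\sum_{j=0}^nx_j^2-\sum_{j=1}^{n-1}\frac{s_{j+1}}{s_j}x_jx_{j+1}+x_0-x_1+\frac\varrho2z^2$$
subject to $z=0$, $x_0\ge-t^4$, and $x_1,\dots,x_n\ge0$. This problem has the form (2.4) with $\|b\|=\sqrt2$. Its Hessian in $x$ tends to the identity as $t\to0$.

Start from zero. We claim that after $j\le n$ steps, $x_i=s_i$ for $1\le i\le j$ and all other variables vanish. At such a point with $j<n$, the only nonzero components of the gradient are
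$$g_0=1,\qquad g_i=-t^2\quad(1\le i<j),\qquad g_{j+1}=-s_{j+1}.$$
Thus $\|\beta\|^2=s_{j+1}^2$, whereas $\tilde\varphi^T\varphi\le(\bar\alpha^{-1}+n)t^4$. For small $t$, the test (6.1) fails, and the proportioning step sets $x_{j+1}=s_{j+1}$. This proves the claim.

The index $0$ stays free, so $\|g^P\|\ge1$ during all these steps, while $G\lambda=z=0$. If $\varepsilon<1/\sqrt2$, neither rule in (4.5) applies. The first inner loop therefore takes at least $n$ steps.

These problems satisfy the conditions (10.3) and (10.4), from which [10] deduces its Theorem 3, with constants independent of $n$. So that deduction is not valid for the test (6.1). The example does not come from a membrane problem, so it does not disprove the theorem itself. Nor does it conflict with the rate of decrease of the cost function proved in [6].

## 7 Comments and conclusions

The spectral estimate of [10] follows from a path inequality applied first to the nodal values in a subdomain and then to the subdomain means in a cluster. The constants are explicit, but we have not tried to optimize them.

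The operation count follows from the single estimate (5.5). It limits both the number of multiplier updates and the total decrease available to the inner solver, so no rate of convergence is needed. For $mH_c/h\le D$ and under (5.1), the resulting count is independent of the discretization when MPRGP uses the test (4.2). With the test (6.1), we have not bounded the number of proportioning steps. Such a bound would have to use properties of the membrane problem beyond the spectrum of its dual Hessian.
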